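# Adaptive Double Machine Learning beyond the Product-Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for double/debiased machine learning (DML) with libraries of learners are governed by the product of the best $L^2$ errors for the regression and the Riesz representer. We show that a smaller benchmark is attainable. It is the *rearrangement product*, the integral of the product of the quantile functions of the two absolute errors. It never exceeds any Hölder product and can be smaller than all of them by a power of $n$. We calibrate both nuisances jointly against every candidate pair and prove: (i) an oracle inequality that bounds the drift by $2+o(1)$ times the best rearrangement product, plus a fast remainder; (ii) efficient inference whenever that product is $o_p(n^{-1/2})$ and each library has a consistent member, without strong overlap or refit stability; and (iii) lower bounds showing that the benchmark and the constant 2 are optimal, and that the remainder is optimal up to logarithms. Selection by squared loss and Riesz risk can fail to be $\sqrt n$-consistent under the same conditions.

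**Keywords:** Debiased Machine Learning; Riesz Representers; Aggregation; Multicalibration; Rearrangements; Semiparametric Efficiency. **JEL Classification:** C14, C21, C52.

## 1 Introduction

Many causal parameters are linear functionals $\theta_0=\mathbb E[m(W,g_0)]$ of a regression $g_0$. DML estimates them with an orthogonal score that also involves the Riesz representer $\alpha_0$ (Chernozhukov et al., 2018; Chernozhukov, Newey and Singh, 2022). At fitted nuisances $(g,\alpha)$ the score has drift $-\mathbb E[(g-g_0)(\alpha-\alpha_0)]$. Bounding this by Cauchy–Schwarz leads to the product-rate condition $\|g-g_0\|_2\|\alpha-\alpha_0\|_2=o_p(n^{-1/2})$.

In practice there are many candidates for each nuisance. Çetin (2026) selects the regression by cross-validated squared loss and, separately, the representer by cross-validated Riesz risk. His main result, Theorem 3 there, gives efficiency when the selected pair satisfies the product-rate condition. He verifies that condition when each library has a member with $L^2$ error $o_p(n^{-1/4})$ and the learners are stable under refitting. The analysis also requires a bounded representer, more than four outcome moments, and libraries of polynomial size.

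Cauchy–Schwarz is tight only when the two errors have the same shape, and different learners err in different ways. A tree that misplaces a jump is badly wrong on a small set, whereas a smooth propensity fit may be slightly wrong everywhere. The drift of this pair is far below the product of its $L^2$ errors. A quadratic criterion cannot see this, and it may discard the only pair that supports valid inference.

Other work on libraries keeps the $L^2$ benchmark. Aradillas Fernández et al. (2026) prove exact quadratic oracle inequalities for star aggregation of both nuisances. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product is minimax over $L^2$ balls. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) sharpen the contribution of stochastic error and determine the resulting minimax rate for the partially linear model. That rate retains the product of the $L^2$ approximation errors. Cui and Tchetgen Tchetgen (2019) select a pair by a different criterion, with an oracle inequality for a pseudo-risk. For a *given* pair, other Hölder exponents are familiar; see Dorn (2025), who also treats weak overlap. Van der Laan, Luedtke and Carone (2024) and Bonvini et al. (2024) improve on the product rate under additional conditions on the first-stage fits. To our knowledge, no earlier procedure is known to adapt to the best pair and to the shapes of its errors at once.

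This paper constructs such a procedure. Let $H_{jk}$ be the rearrangement product of the errors of the $j$th of $M$ regressions and the $k$th of $N$ representers. Suppose the outcome has $p$ moments, the representer has an envelope with $q$ moments, and $1/p+1/q<1/2$. Our estimator satisfies
$$
\mathbb E|\hat\theta-\theta_0|\le(2+o(1))\min_{j,k}H_{jk}+\frac{C}{\sqrt n}+C\log^4 n\left(\frac{\log(MNn)}{n}\right)^{1-1/p-1/q}. \tag{1}
$$
The contribution has three parts. (i) Efficient inference holds under the rate condition $\min_{j,k}H_{jk}=o_p(n^{-1/2})$, which is strictly weaker than the product-rate condition. (ii) Neither boundedness of the representer nor stability is needed, and the libraries may have size $\exp(n^\zeta)$ up to a sharp threshold for $\zeta$. (iii) The benchmark, its leading constant and the remainder exponent in (1) cannot be improved. In particular, no estimator can match the smallest *actual* drift in the library.

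The algorithm is built from known tools. These are defensive forecasting (Vovk, Takemura and Shafer, 2005), continuous calibration cells (Kakade and Foster, 2008), multicalibration (Hébert-Johnson et al., 2018), and sequential averaging of scores (Luedtke and van der Laan, 2016). Our Lemma 1 is a version of the frequency-sensitive bias bounds of Noarov et al. (2023), adapted to Riesz representers. Gopalan et al. (2022) and Kim et al. (2022) show that one calibrated predictor can serve many losses or target populations. Goldenshluger (2009) aggregates in a prescribed $L^t$ norm, and Bousquet, Kane and Moran (2019) find an optimal factor 2 in density estimation. The new step here is that polylogarithmically many cells per candidate pair reduce the drift to a within-cell covariance of that pair's errors.

Section 2 defines the benchmark and Section 3 the estimator. Section 4 gives the oracle inequalities and asymptotic theory, Section 5 the finite-sample upper and lower bounds, and Section 6 concludes. Proofs are in Appendix A.

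## 2 General framework and the rearrangement product

### 2.1 Setup and notation

An observation $W\sim P$ contains a scalar signal $U$ and features $V$. Write $\|\cdot\|_t$ for the $L^t(P)$ norm. Let $g_0(V)=\mathbb E[U\mid V]$ and $\theta_0=\mathbb E[m(W,g_0)]$, where $m$ is known and linear in its second argument. The Riesz representer satisfies $\mathbb E[m(W,h)]=\mathbb E[\alpha_0(V)h(V)]$. Put
$$
\phi(W;g,\alpha)=m(W,g)+\alpha(V)\{U-g(V)\},\qquad \psi_0(W)=\phi(W;g_0,\alpha_0)-\theta_0 .
$$
The Riesz identity and iterated expectations give, for bounded $g$ and $\alpha$,
$$
\mathbb E[\phi(W;g,\alpha)]-\theta_0=-\mathbb E[(g-g_0)(\alpha-\alpha_0)]. \tag{2}
$$

### 2.2 The rearrangement product

The decreasing rearrangement of a function $e$ of $V$ is $e^*(s)=\inf\{z\ge0:P(|e|>z)\le s\}$ for $0<s<1$.

**Definition 1.** The rearrangement product of $e$ and $f$ is
$$H(e,f)=\int_0^1e^*(s)f^*(s)\,ds.$$

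The Hardy–Littlewood inequality (Bennett and Sharpley, 1988, Chapter 2, Theorem 2.2) states that $\mathbb E|XY|\le\int_0^1X^*Y^*$ for random variables on any probability space. Hence
$$
\mathbb E|e(V)f(V')|\le H(e,f) \tag{3}
$$
whenever $V$ and $V'$ each have the feature distribution, however they are coupled. Rearrangement is monotone and preserves $L^t$ norms. So $H$ is monotone in $|e|$ and $|f|$, and
$$
H(e,f)\le\|e\|_t\|f\|_{t'}\qquad\text{for all }t,t'\in[1,\infty]\text{ with }1/t+1/t'=1. \tag{4}
$$

### 2.3 Examples

**Localized and diffuse errors.** Let $e$ be the indicator of a set of probability $n^{-2r}$, and let $|f|=n^{-r}$. Both $L^2$ errors equal $n^{-r}$, so the product-rate condition requires $r>1/4$. Since $H(e,f)=n^{-3r}$, our condition requires only $r>1/6$.

**Errors at several scales.** Let $e$ be the indicator of a set of probability $\mu$. Let $f$ equal one on a set of probability $\mu^2$ and equal $\mu$ elsewhere. Then $H(e,f)\le2\mu^2$, while every product in (4) is at least $\max(\mu^{1+1/t'},\mu^{2-1/t'})\ge\mu^{3/2}$.

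**Weak overlap.** Let $V=(D,X)$ and $\pi(X)=P(D=1\mid X)$. The mean treated outcome has $m(W,h)=h(1,X)$ and $\alpha_0=D/\pi$. For a candidate $\alpha=D/\tilde\pi$,
$$
\|\alpha-\alpha_0\|_1=\mathbb E|\pi/\tilde\pi-1|,\qquad \|\alpha-\alpha_0\|_2^2=\mathbb E\big[(\pi/\tilde\pi-1)^2/\pi\big].
$$
If some regression candidate is uniformly accurate, (4) with $t'=1$ avoids the factor $1/\pi$ that the Riesz risk carries.

## 3 The calibrated Riesz-DML algorithm

### 3.1 Why quadratic selection is not enough

For candidates $g_1,\dots,g_M$ and $\alpha_1,\dots,\alpha_N$, write $H_{jk}=H(g_j-g_0,\alpha_k-\alpha_0)$.

**Proposition 1.** *Consider the average treatment effect (ATE) with a bounded outcome, $X$ uniform on $[0,1]$, and $D$ a fair coin independent of $X$. Let $b=n^{-1/5}$, and let the learners return*
$$
g_1=g_0+D\,1\{X\le4b^2\},\qquad g_2=g_0+bD,\qquad \alpha_1=\alpha_0+bD .
$$
*For large $n$, $H_{11}=2n^{-3/5}$, while the smallest $L^2$ product is $n^{-2/5}/2$. The cross-validated estimator of Çetin (2026) satisfies $\sqrt n|\hat\theta-\theta_0|\to_p\infty$. Moreover, any convex combination of $g_1$ and $g_2$ whose squared $L^2$ error is at most $1+o(1)$ times that of the better candidate has absolute drift at least $(1/4-o(1))n^{-2/5}$ when paired with $\alpha_1$.*

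*Proof.* See Appendix A.1. □

The estimator below is efficient in this example.

### 3.2 Libraries, cells and tests

Until Section 3.4 the candidates are fixed measurable functions and $W_1,\dots,W_n$ are i.i.d., with $n\ge4$. We include the zero function in each library, which can only lower the benchmark. With $p,q,C_0$ as in Assumption 1 below, set
$$
\varepsilon^2=\frac{\log(MNn)}n,\qquad \delta=\frac1{\log n},\qquad B=C_0\varepsilon^{-2/p},\qquad A=C_0\varepsilon^{-2/q}.
$$
We assume $\varepsilon\le1$. Let $[z]=\max(-1,\min(z,1))$ denote clipping.

The *nodes* are $0$ and $\pm2(1+\delta)^{-l}$ for $0\le l\le l_*$, where $l_*$ is the least integer with $2(1+\delta)^{-l_*}\le1/n$. There are $K=O(\log^2n)$ nodes. For a node $\sigma$, let $\chi_\sigma$ be the function on $[-2,2]$ that equals one at $\sigma$, vanishes at the other nodes, and is linear between consecutive nodes. These functions are nonnegative and sum to one.

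A point $z\in[-1,1]^2$ represents a proposed value of $(g/B,\alpha/A)$ at a feature value $v$. Its displacements from the pair $(j,k)$ are
$$
x_j(v,z)=z_1-[g_j(v)/B],\qquad y_k(v,z)=z_2-[\alpha_k(v)/A].
$$
For each $(j,k)$ and each pair of nodes $(\sigma,\tau)$, define the *cell* $\chi=\chi_\sigma(x_j)\chi_\tau(y_k)$ and three *tests*
$$
F\in\{\chi,\ (x_j-\sigma)\chi,\ (y_k-\tau)\chi\}.
$$
Consecutive nodes are at most one apart, so $|F|\le1$.

A *bet* is a triple $\beta=(\nu,F,\lambda)$. Here $\nu\in\{1,2\}$ names a nuisance, $F$ is a test, and $\lambda=\pm2^{-l}$ for an integer $2\le l\le3+\log_2n$. Finally, put
$$
\Lambda_1(W,f)=[U/B]f(V),\qquad \Lambda_2(W,f)=m(W,f)/A.
$$

### 3.3 Sequential calibration

**Algorithm 1 (Calibrated Riesz-DML).** Give every bet the weight $w_\beta=1$. For $i=1,\dots,n$:

1. For $\nu=1,2$, let
$$G_\nu(v,z)=\frac{\sum_{F,\lambda}w_{(\nu,F,\lambda)}\,\lambda F(v,z)}{\sum_\beta w_\beta},\qquad \Gamma(v,z)=\sum_{\nu=1}^2\big\{|G_\nu(v,z)|-z_\nu G_\nu(v,z)\big\}.$$
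2. Let $h_i(v)=(h_{i1}(v),h_{i2}(v))$ be the lexicographically first minimizer of $\Gamma(v,\cdot)$ on the grid $(n^{-3}\mathbb Z\cap[-1,1])^2$.
3. Set $\hat g_i=Bh_{i1}$, $\hat\alpha_i=Ah_{i2}$ and $\hat\phi_i=\phi(W_i;\hat g_i,\hat\alpha_i)$.
4. For each $\beta=(\nu,F,\lambda)$, put $F_i(v)=F(v,h_i(v))$ and multiply $w_\beta$ by $1+Z_{\beta i}$, where
$$Z_{\beta i}=\lambda\{\Lambda_\nu(W_i,F_i)-F_i(V_i)h_{i\nu}(V_i)\}.$$

Return $\hat\theta=n^{-1}\sum_i\hat\phi_i$ and $\hat\sigma^2=n^{-1}\sum_i(\hat\phi_i-\hat\theta)^2$.

The functions $\hat g_i$ and $\hat\alpha_i$ depend only on $W_1,\dots,W_{i-1}$. When $m(W,h)$ evaluates $h$ at a fixed number of points, as for the ATE, the number of operations is polynomial in $n$, $M$ and $N$.

### 3.4 Cross-fitting

For learned candidates, split the sample into a fixed number $L\ge2$ of folds of comparable size. For each fold, train all learners on its complement and run Algorithm 1 on the fold, with the fold size in place of $n$. Compute $\hat\theta$ and $\hat\sigma^2$ from all $n$ scores. There is no inner cross-validation and no refitting.

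## 4 Asymptotic theory

### 4.1 Assumptions

**Assumption 1 (Moments and continuity).** There are $C_0\ge1$ and $p,q\in(2,\infty]$ with $\gamma:=1-1/p-1/q>1/2$ such that:

(a) $\|U\|_p\le C_0$.

(b) $|m(W,h)|\le C_0\sup_v|h(v)|$ almost surely, for each bounded $h$.

(c) There is a function $\omega(V)\ge|\alpha_0(V)|$ with $\|\omega\|_q\le C_0$ such that, whenever $\|\omega h\|_2<\infty$, the Riesz identity holds for $h$ and $\|m(\cdot,h)\|_2\le\|\omega h\|_2$.

Assumption 1 of Çetin (2026) implies this with $p>4$, $q=\infty$ and constant $\omega$. For the ATE, $\mathbb E[m(W,h)^2]\le2\mathbb E[|\alpha_0|h^2]$ and $|\alpha_0|\ge1$, so $\omega=\sqrt2|\alpha_0|$ works. A moment of the inverse propensity weight therefore replaces strong overlap. With a bounded outcome, any $q>2$ suffices.

**Assumption 2 (Libraries).** For some $0<\zeta<1-1/(2\gamma)$, $\log(MN)=O(n^\zeta)$. In each fold, the trained candidates satisfy
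$$
\min_j\|g_j-g_0\|_1+\min_k\|\alpha_k-\alpha_0\|_1=o_p(1),\qquad \min_{j,k}H_{jk}=o_p(n^{-1/2}).
$$

The consistent candidates need not be the pair that minimizes $H_{jk}$. Nothing is required of the other candidates.

### 4.2 Oracle inequality for the nuisances

Theorems 1 and 2 concern fixed candidates, so they apply within each fold conditionally on its training sample. Throughout, $C$ denotes an absolute constant that may change between occurrences. Write
$$\|\hat g-g_0\|_{(t)}=\Big(n^{-1}\sum_i\|\hat g_i-g_0\|_t^t\Big)^{1/t},$$
and likewise for $\hat\alpha$. Let $c_2=1$, and $c_t=2$ for $t\ne2$.

**Theorem 1 (Simultaneous oracle inequalities).** *Under Assumption 1 there is an event of probability at least $1-n^{-2}$ on which*
$$
\begin{aligned}
\|\hat g-g_0\|_{(t)}&\le(c_t+5\delta)\min_j\|g_j-g_0\|_t+CB(\varepsilon^2\log^4n)^{1/\max(t,2)}&&\text{for all finite }t\in[1,p],\\
\|\hat\alpha-\alpha_0\|_{(t)}&\le(c_t+5\delta)\min_k\|\alpha_k-\alpha_0\|_t+CA(\varepsilon^2\log^4n)^{1/\max(t,2)}&&\text{for all finite }t\in[1,q].
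\end{aligned}
$$

*Proof.* See Appendix A.4. □

The best candidate may change with $t$. At $t=2$, the second line is a Riesz-risk oracle inequality with leading constant $1+o(1)$.

### 4.3 Oracle inequality for the drift

Let $\mathbb E_i$ denote expectation given $W_1,\dots,W_{i-1}$. Define the drift and the benchmark by
$$
\mathcal D=\frac1n\sum_{i=1}^n(\mathbb E_i\hat\phi_i-\theta_0),\qquad
\Delta=\min_{j,k}\min\big\{2H_{jk},\ \|g_j-g_0\|_2\|\alpha_k-\alpha_0\|_2\big\}.
$$

**Theorem 2 (Rearrangement oracle inequality).** *Under Assumption 1, on the event of Theorem 1,*
$$
|\mathcal D|\le(1+13\delta)\Delta+C\,AB\,\varepsilon^2\log^4n,\qquad\text{where } AB\varepsilon^2=C_0^2\left(\frac{\log(MNn)}n\right)^{\gamma}.
$$

*Proof.* See Appendix A.5. □

The leading term is thus never larger than $1+o(1)$ times the best $L^2$ product.

**Intuition.** Fix a candidate pair. On each of its cells, the fitted nuisances are nearly constant shifts of the two candidates, and both residuals have mean near zero. Up to sign, the drift on the cell is then close to the covariance of the candidates' errors. A covariance is the difference between expected products under two couplings, and after averaging over cells (3) bounds each by $H_{jk}$. Geometric spacing makes the discretization error a small multiple of $H_{jk}$. Calibrating both nuisances makes the sampling error enter only through its square.

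### 4.4 Asymptotic normality, efficiency and inference

**Theorem 3 (Efficiency beyond the product rate).** *Under Assumptions 1 and 2, the cross-fitted estimator satisfies*
$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1),\qquad \hat\sigma^2\to_p\sigma^2_{\rm eff}:=\mathbb E[\psi_0^2].
$$
*If $\sigma_{\rm eff}>0$, then $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\to_d\mathcal N(0,1)$, so Wald intervals have their nominal asymptotic coverage.*

*Proof.* See Appendix A.6. □

The function $\psi_0$ is the efficient influence function in the nonparametric model (Newey, 1994; Çetin, 2026, Lemma 4). The selected fits in Theorem 3 of Çetin (2026) are library members, so by (4) the hypotheses of that theorem imply ours. Proposition 1 shows that the inclusion is strict.

**Remark 1 (Tuning).** The proofs of Theorems 1 and 2 use only $B\ge C_0\varepsilon^{-2/p}$ and $A\ge C_0\varepsilon^{-2/q}$. The remainders in the proof of Theorem 3 have polynomial slack. That theorem therefore still holds when the algorithm uses $\log n$ in place of an unknown $C_0$.

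**Remark 2 (Vector signals).** If $U$ has fixed dimension greater than one, linearity splits $m$ into one functional per coordinate. Theorem 3 extends by treating each coordinate separately and adding the scores.

## 5 Finite-sample bounds

**Theorem 4 (Risk bound).** *Let the candidates be fixed, let $\log(MN)\le\sqrt n$, and let Assumption 1 hold. For a constant $C'$ depending only on $(C_0,p,q)$,*
$$
\mathbb E|\hat\theta-\theta_0|\le\Big(1+\frac{13}{\log n}\Big)\Delta+C'\left\{\frac1{\sqrt n}+\log^4n\left(\frac{\log(MNn)}n\right)^\gamma\right\}.
$$

*Proof.* See Appendix A.7. □

For the lower bounds we take the mean treated outcome $\theta_0=\mathbb E[g_0(1,X)]$, with $U=Y$ and $Y=0$ when $D=0$. The covariate is $X=(T,\xi_1,\xi_2,\dots)\in[0,1]\times\{-1,1\}^{\mathbb N}$. Fix $p,q$ with $\gamma>1/2$, and let $\mathcal P$ be the set of laws that satisfy Assumption 1 with $C_0=10$. For $\mathcal Q\subset\mathcal P$, put
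$$
\mathcal R_n(\mathcal Q)=\inf_{\tilde\theta}\sup_{P\in\mathcal Q}\mathbb E_P|\tilde\theta-\theta_0(P)|.
$$
The infimum is over all estimators, which may know the libraries and $\mathcal Q$.

**Theorem 5 (Optimality).** *The libraries in (a)–(c) do not depend on $n$, and those bounds hold for every $n$.*

*(a) The benchmark. Let $u_g,u_\alpha$ be nonnegative nonincreasing functions in the unit balls of $L^p(0,1)$ and $L^q(0,1)$, respectively. There is a pair $(g_1,\alpha_1)$ such that*
$$
\mathcal R_n\{P\in\mathcal P:(g_1-g_0)^*\le u_g,\ (\alpha_1-\alpha_0)^*\le u_\alpha\}\ge\frac1{32}\int_0^1u_gu_\alpha .
$$

*(b) The constant. For every $c<2$ there are $h>0$ and libraries with one regression and two representers such that*
$$\mathcal R_n\{P\in\mathcal P:\min_{j,k}H_{jk}\le h\}\ge ch.$$

*(c) The actual drift is unattainable. For every $0<b\le1/2$ there are libraries with one regression and two representers for which the following holds. Let $\mathcal Q$ consist of the laws in $\mathcal P$ under which every candidate has $L^\infty$ error at most $6b$ and some pair satisfies $(g_j-g_0)(\alpha_k-\alpha_0)=0$ almost surely. Then $\mathcal R_n(\mathcal Q)\ge b^2/2$.*

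*(d) The remainder. For $2\le M\le e^n$ there are two libraries of size $M$ such that*
$$
\mathcal R_n\{P\in\mathcal P:g_0\text{ and }\alpha_0\text{ belong to their libraries}\}\ge\frac1{48}\Big(\frac{\log M}n\Big)^\gamma .
$$

*Proof.* See Appendix A.8. □

By (a), no bound that depends monotonically on the two error distributions improves on $H$ by more than a constant factor. By (b), inequality (1) fails for every estimator if 2 is replaced by a smaller number, whatever vanishing remainder is allowed. Part (c) with $b=n^{-1/8}$ rules out uniform $\sqrt n$-consistency even when all candidates are uniformly consistent and one pair has exactly zero drift. Part (d) rules it out when $\log M\asymp n^\zeta$ with $1-1/(2\gamma)<\zeta<1$, so the exponent in Assumption 2 is sharp.

## 6 Conclusion

Among guarantees that depend on the marginal distributions of the candidates' errors, the rearrangement product is the optimal benchmark. One estimator attains it with the optimal leading constant and yields efficient inference under moment conditions alone.

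The results are theoretical. We have not optimized the grid search or the factor $\log^4n$, and we make no claim about performance at moderate sample sizes. The remainder is sharp, up to logarithms, for libraries of comparable size. It does not exploit very unequal complexities in the way that the $L^2$ results of Gu (2026) do.

## A Proofs

### A.1 Proof of Proposition 1

The squared $L^2$ errors of $g_1$, $g_2$ and $\alpha_1$ are $2b^2$, $b^2/2$ and $b^2/2$. Also $(g_1-g_0)^*=1_{(0,2b^2)}$ and $(\alpha_1-\alpha_0)^*=b\,1_{(0,1/2)}$. This gives the two stated products.

The loss difference $(U-g_1)^2-(U-g_2)^2$ has mean $3b^2/2$ and variance $O(b^2)$. Since $nb^2\to\infty$, Chebyshev's inequality shows that cross-validation selects $g_2$ in every fold with probability tending to one. On that event the estimator equals the sample mean of the bounded variable $\phi(W;g_2,\alpha_1)$. By (2), this is $\theta_0-b^2/2+O_p(n^{-1/2})$.

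Finally, $\lambda g_1+(1-\lambda)g_2$ has squared error at least $2\lambda^2b^2$, so the stated condition forces $\lambda\le1/2+o(1)$. All errors are nonnegative, so the absolute drift is at least $(1-\lambda)b^2/2$. □

### A.2 The calibration lemma

Let $h_{01}=[g_0/B]$ and $h_{02}=[\alpha_0/A]$. With the sample held fixed, let $\bar{\mathbb E}$ denote expectation over a uniform index $I\in\{1,\dots,n\}$ and an independent fresh draw of $V$. Put $r_\nu=h_{0\nu}(V)-h_{I\nu}(V)$.

**Lemma 1.** *Under Assumption 1 there is an absolute constant $C_1\ge1$ such that, with probability at least $1-n^{-2}$, for every test $F$ and $\nu=1,2$,*
$$
|\bar{\mathbb E}[F_Ir_\nu]|\le C_1\big\{\varepsilon(\bar{\mathbb E}F_I^2)^{1/2}+\varepsilon^2\big\}.
$$

*Proof.* **Step 1: Clipping.** Let $\xi$ be any of $U/B$, $g_0/B$, $\alpha_0/A$ and $\omega/A$, and let $t\in\{p,q\}$ be its moment exponent. If $t<\infty$, then $\mathbb E|\xi|^t\le\varepsilon^2$. If $t=\infty$, then $|\xi|\le1$. In either case,
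$$
\mathbb E|\xi-[\xi]|^a\le\mathbb E\big[|\xi|^a1\{|\xi|>1\}\big]\le\varepsilon^2\qquad\text{for finite }a\in[1,t]. \tag{5}
$$
For fixed $f$ with $|f|\le1$, it follows from (5) and Assumption 1(c) that
$$
|\mathbb E\Lambda_\nu(W,f)-\mathbb E[fh_{0\nu}]|\le2\varepsilon^2,\qquad \mathbb E\Lambda_\nu(W,f)^2\le\|f\|_2^2+\varepsilon^2.
$$
Also $|\Lambda_\nu(W,f)|\le1$, by Assumption 1(b) and $A\ge C_0$. Since $|\lambda|\le1/4$, we obtain $|Z_{\beta i}|\le1/2$ and
$$
\big|\mathbb E_iZ_{\beta i}-\lambda\mathbb E_i[F_i(V_i)(h_{0\nu}-h_{i\nu})(V_i)]\big|\le\varepsilon^2,\qquad
\mathbb E_iZ_{\beta i}^2\le4\lambda^2\|F_i\|_2^2+\varepsilon^2. \tag{6}
$$
In particular, the weights stay positive.

**Step 2: The minimum of $\Gamma$ is small.** Fix $i$ and $v$. The map $z\mapsto([z_\nu+G_\nu(v,z)])_{\nu=1,2}$ is continuous on $[-1,1]^2$, so it has a fixed point by Brouwer's theorem. At that point, for each $\nu$, either $G_\nu=0$ or $z_\nu=\operatorname{sign}G_\nu$. Hence $\Gamma=0$ there.

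Consecutive nodes are at least $\delta/(2n)\ge1/(2n^2)$ apart. Every test, and therefore $\Gamma$, is thus $Cn^2$-Lipschitz in $z$. The grid has mesh $n^{-3}$, so $\Gamma(v,h_i(v))\le C/n$. As $|h_{0\nu}|\le1$,
$$
\sum_\nu G_\nu(v,h_i(v))\{h_{0\nu}(v)-h_{i\nu}(v)\}\le\Gamma(v,h_i(v))\le C\varepsilon^2. \tag{7}
$$

**Step 3: No weight becomes large.** Let $S_i$ be the total weight after round $i$. Then $S_0$ is the number of bets, and $\log S_0\le Cn\varepsilon^2$. By (6) and (7), $\mathbb E_iS_i\le(1+C\varepsilon^2)S_{i-1}$. Markov's inequality and $\log n\le n\varepsilon^2$ show that, with probability at least $1-n^{-2}/2$,
$$
\sum_i\log(1+Z_{\beta i})\le\log S_n\le Cn\varepsilon^2\qquad\text{for all }\beta. \tag{8}
$$

**Step 4: Conditional means.** For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore
$$\prod_i(1+Z_{\beta i})^{-1}\exp(\mathbb E_iZ_{\beta i}-2\mathbb E_iZ_{\beta i}^2)$$
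has expectation at most one. With probability at least $1-n^{-2}/2$, it is at most $2n^2S_0$ for every $\beta$. Take logarithms, add (8), divide by $n$, and apply (6). This gives
$$
\lambda\bar{\mathbb E}[F_Ir_\nu]\le8\lambda^2\bar{\mathbb E}F_I^2+C\varepsilon^2\qquad\text{for every bet}.
$$
The number $\min\{1/4,\varepsilon(\bar{\mathbb E}F_I^2)^{-1/2}\}$ lies in $[1/(4n),1/4]$, so some available $|\lambda|$ is within a factor of two of it. Using that value with both signs proves the lemma. □

### A.3 The structure of a cell

Work on the event of Lemma 1 and fix $(j,k)$. Write
$$
e=h_{01}-[g_j/B],\quad f=h_{02}-[\alpha_k/A],\quad x=x_j(V,h_I(V)),\quad y=y_k(V,h_I(V)).
$$
Then $r_1=e-x$ and $r_2=f-y$, and all six variables are bounded by 2 in absolute value. The functions $e$ and $f$ depend on $V$ alone. Since clipping is a contraction,
$$
|e|\le|g_j-g_0|/B,\qquad |f|\le|\alpha_k-\alpha_0|/A. \tag{9}
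$$

For $c=(\sigma,\tau)$, let $\chi_c=\chi_\sigma(x)\chi_\tau(y)$ and $\mu_c=\bar{\mathbb E}\chi_c$. Discard cells with $\mu_c=0$, and define
$$
\mathbb E_c[\,\cdot\,]=\bar{\mathbb E}[\chi_c\,\cdot\,]/\mu_c,\qquad a_c=\mathbb E_c|e|,\qquad b_c=\mathbb E_c|f|,\qquad \kappa_c=2C_1\varepsilon/\sqrt{\mu_c}.
$$
The cells sum to one, so $\sum_c\mu_c\mathbb E_c=\bar{\mathbb E}$. There are at most $K^2$ cells, so
$$
\sum_c\mu_c\kappa_c^2\le C\varepsilon^2\log^4n. \tag{10}
$$
Let $s_\sigma$ be the length of the interval that supports $\chi_\sigma$.

**Lemma 2.** *For every cell $c=(\sigma,\tau)$,*
$$
|\mathbb E_cr_1|\le\kappa_c,\qquad|\mathbb E_cr_2|\le\kappa_c, \tag{11}
$$
$$
s_\sigma\le5\delta(a_c+\kappa_c),\qquad s_\tau\le5\delta(b_c+\kappa_c), \tag{12}
$$
$$
|\mathbb E_c[r_1r_2]-\operatorname{Cov}_c(e,f)|\le13\delta a_cb_c+20\kappa_c^2. \tag{13}
$$

*Proof.* We drop the subscript on $a,b,\kappa,\mu$.

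Since $\bar{\mathbb E}\chi_c^2\le\mu$, Lemma 1 gives $|\mathbb E_cr_\nu|\le C_1(\varepsilon/\sqrt\mu+\varepsilon^2/\mu)$. This is at most $\kappa$ if $\varepsilon\le\sqrt\mu$. Otherwise $\kappa\ge2\ge|r_\nu|$. This proves (11).

If $\sigma$ is zero or adjacent to zero, then $s_\sigma\le2/n$. For any other node, the endpoints of the support have the same sign and ratio at most $(1+\delta)^2\le1+3\delta$. In all cases, $s_\sigma\le3\delta|z|+2/n$ for every $z$ in the support. Take $z=\mathbb E_cx$, which lies in the support and satisfies $|z|=|\mathbb E_ce-\mathbb E_cr_1|\le a+\kappa$. Since $\delta\ge n^{-1/2}$ and $\kappa\ge\varepsilon\ge n^{-1/2}$, we have $1/n\le\delta\kappa$. This proves (12) for $\sigma$, and the argument for $\tau$ is the same.

For (13), the tests are symmetric in the two nuisances, so we may assume $a\le b$. By bilinearity,
$$
\operatorname{Cov}_c(e,f)-\mathbb E_c[r_1r_2]=\operatorname{Cov}_c(e,y)+\operatorname{Cov}_c(x,r_2)-\mathbb E_cr_1\,\mathbb E_cr_2.
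$$
The first term on the right is $\mathbb E_c[e(y-\mathbb E_cy)]$, which is at most $as_\tau$ in absolute value. The last is at most $\kappa^2$ by (11). For the middle term, Lemma 1 with the test $(x-\sigma)\chi_c$ gives $|\mathbb E_c[(x-\sigma)r_2]|\le\kappa s_\sigma+\kappa^2$. Together with (11), this yields $|\operatorname{Cov}_c(x,r_2)|\le2\kappa s_\sigma+\kappa^2$.

By (12) and $\delta\le1$, the three bounds sum to at most $5\delta ab+15\delta a\kappa+12\kappa^2$. Finally, $2a\kappa\le a^2+\kappa^2\le ab+\kappa^2$, which gives (13). □

### A.4 Proof of Theorem 1

Draw a cell $c$ with probability $\mu_c$, and then draw $(I,V)$ from the law that defines $\mathbb E_c$. The marginal law of $(I,V)$ is that of $\bar{\mathbb E}$. On this space, write
$$r_1=(e-\mathbb E_ce)-(x-\mathbb E_ce).$$
The first term has $L^t$ norm at most $c_t\|e\|_t$, because conditional expectation is a contraction in $L^t$ and an orthogonal projection in $L^2$. By (11) and (12), the second satisfies
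$$
|x-\mathbb E_ce|\le\min(4,s_\sigma+\kappa_c)\le5\delta a_c+6\min(\kappa_c,1).
$$
Jensen's inequality gives $\sum_c\mu_ca_c^t\le\|e\|_t^t$. Moreover,
$$\Big(\sum_c\mu_c\min(\kappa_c,1)^t\Big)^{1/t}\le\Big(\sum_c\mu_c\kappa_c^2\Big)^{1/\max(t,2)}.$$
For $t\le2$ this is monotonicity of norms, and for $t\ge2$ it follows from $\min(\kappa_c,1)^t\le\kappa_c^2$.

Now $g_0-\hat g_I=Br_1+B(g_0/B-h_{01})$, and by (5) the last term has $L^t$ norm at most $B\varepsilon^{2/t}$. Apply (9) and (10) and minimize over $j$. The proof for $\hat\alpha$ is the same. □

### A.5 Proof of Theorem 2

**Step 1: Removing the clipping.** Put $\eta_1=g_0/B-h_{01}$ and $\eta_2=\alpha_0/A-h_{02}$. By (2),
$$\mathcal D=-AB\,\bar{\mathbb E}[(r_1+\eta_1)(r_2+\eta_2)].$$
Using $|r_\nu|\le2$, (5) and Cauchy–Schwarz, we get $|\mathcal D|\le AB\{|\bar{\mathbb E}[r_1r_2]|+5\varepsilon^2\}$.

**Step 2: Summing over cells.** Fix $(j,k)$. By (10) and (13),
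$$
|\bar{\mathbb E}[r_1r_2]|\le\Big|\sum_c\mu_c\operatorname{Cov}_c(e,f)\Big|+13\delta\sum_c\mu_ca_cb_c+C\varepsilon^2\log^4n.
$$

**Step 3: Two couplings.** Draw $c$ with probability $\mu_c$. Given $c$, draw $(I,V)$ and $(I',V')$ independently from the law that defines $\mathbb E_c$. Both $V$ and $V'$ have the feature distribution, so (3) gives
$$
\sum_c\mu_ca_cb_c=\mathbb E|e(V)f(V')|\le H(e,f).
$$
Applying (3) again with $V'=V$,
$$
\Big|\sum_c\mu_c\operatorname{Cov}_c(e,f)\Big|\le\mathbb E|e(V)f(V)|+\sum_c\mu_ca_cb_c\le2H(e,f).
$$
By Cauchy–Schwarz within and across cells, the left side is also at most $\|e\|_2\|f\|_2$.

**Step 4: Conclusion.** By (4), $H(e,f)\le\min\{2H(e,f),\|e\|_2\|f\|_2\}$. Hence
$$|\bar{\mathbb E}[r_1r_2]|\le(1+13\delta)\min\{2H(e,f),\|e\|_2\|f\|_2\}+C\varepsilon^2\log^4n.$$
Multiply by $AB$, use (9), and minimize over $(j,k)$. □

### A.6 Proof of Theorem 3

Consider one fold, condition on its training sample, and write $n$ for its size. Since $\zeta<1/2$, eventually $\log(MN)\le\sqrt n$, and then $\varepsilon^2\le2n^{-1/2}$. Put $R_i=\hat\phi_i-\theta_0-\psi_0(W_i)$. Then
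$$
\frac1n\sum_i\hat\phi_i-\theta_0=\frac1n\sum_i\psi_0(W_i)+\mathcal D+\frac1n\sum_i(R_i-\mathbb E_iR_i). \tag{14}
$$
Hölder's inequality and Assumption 1 give $\|\psi_0\|_2\le3C_0^2$.

**Step 1: Drift.** By Theorem 2 and Assumption 2,
$$\sqrt n|\mathcal D|\le o_p(1)+O(n^{1/2-(1-\zeta)\gamma}\log^4n)=o_p(1).$$

**Step 2: Conditional second moments.** Choose finite $p'\in(2,p)$ and $q'\in(2,q)$ with $1/p'+1/q'=1/2$. This is possible because $\gamma>1/2$. Let $\rho_g=\|\hat g-g_0\|_{(p')}$ and $\rho_\alpha=\|\hat\alpha-\alpha_0\|_{(q')}$. With functions evaluated at $V_i$,
$$
R_i=m(W_i,\hat g_i-g_0)-\alpha_0(\hat g_i-g_0)+(\hat\alpha_i-\alpha_0)(U_i-g_0)-(\hat\alpha_i-\alpha_0)(\hat g_i-g_0).
$$
Assumption 1 and Hölder's inequality, applied jointly over the index and the observation, give
$$
Q:=\Big(\frac1n\sum_i\mathbb E_iR_i^2\Big)^{1/2}\le2C_0\rho_g+2C_0\rho_\alpha+\rho_g\rho_\alpha. \tag{15}
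$$

For fixed $1\le t<p$, the remainder in the first line of Theorem 1 is a positive power of $\varepsilon$ times a power of $\log n$, so it tends to zero. The library contains the zero function, so $\|\hat g-g_0\|_{(t)}$ is bounded by a constant on the event of Theorem 1. At $t=1$, Assumption 2 gives $\|\hat g-g_0\|_{(1)}=o_p(1)$. Interpolating between $1$ and some $t\in(p',p)$ yields $\rho_g=o_p(1)$. In the same way $\rho_\alpha=o_p(1)$, and so $Q=o_p(1)$.

**Step 3: Fluctuation.** For $\eta>0$, multiply $R_i$ by the predictable indicator $1\{\sum_{l\le i}\mathbb E_lR_l^2\le n\eta^2\}$. This changes nothing on $\{Q\le\eta\}$. Chebyshev's and Markov's inequalities then give, for $z>0$,
$$
P\Big(\Big|n^{-1/2}\sum_i(R_i-\mathbb E_iR_i)\Big|>z\Big)\le P(Q>\eta)+\frac{\eta^2}{z^2},\qquad
P\Big(\frac1n\sum_iR_i^2>z\Big)\le P(Q>\eta)+\frac{\eta^2}z .
$$
Letting $n\to\infty$ and then $\eta\to0$ shows that both random quantities are $o_p(1)$.

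**Step 4: Conclusion.** Summing (14) over the $L$ folds, weighted by their sizes, gives the linear expansion. Next, $\hat\phi_i-\hat\theta=\psi_0(W_i)+R_i-(\hat\theta-\theta_0)$. The triangle inequality in the empirical $L^2$ norm, Step 3 and the law of large numbers give $\hat\sigma\to_p\sigma_{\rm eff}$. The central limit theorem and Slutsky's lemma finish the proof. □

### A.7 Proof of Theorem 4

On the event of Theorem 1, Step 2 of Appendix A.6 gives $Q\le C'$. That bound used only $\varepsilon^2\le2n^{-1/2}$ and the zero candidates.

On every sample, $\rho_g\le2B$ and $\rho_\alpha\le2A$. Hence $Q\le12AB$ by (15), and $|\mathcal D|\le4AB$. Here $AB\le C_0^2/\varepsilon\le C_0^2\sqrt n$. The exceptional event has probability at most $n^{-2}$, so $\mathbb EQ^2\le C'$, and that event contributes at most $C'n^{-3/2}$ to $\mathbb E|\mathcal D|$.

The first and last terms on the right of (14) have $L^2$ norms at most $\|\psi_0\|_2/\sqrt n$ and $(\mathbb EQ^2/n)^{1/2}$. Theorem 2 bounds $\mathcal D$ outside the exceptional event. □

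### A.8 Proof of Theorem 5

We use the standard method of mixing over hidden directions, as in the structure-agnostic lower bounds cited in the introduction. For the present functional, Assumption 1(b) holds and $\mathbb E[m(W,h)^2]=\mathbb E[\alpha_0h^2]\le\mathbb E[\alpha_0^2h^2]$. Membership in $\mathcal P$ therefore requires only $\|Y\|_p\le10$ and $\|\alpha_0\|_q\le10$.

**Step 0: A hidden coordinate.** Let $\mathsf Q$ be a law of $(\xi,T,D,Y)$ in which $\xi\in\{-1,1\}$ is nondegenerate and independent of $T$. We specify it through the propensity $\pi$ and the treated mean $g$, as functions of $(T,\xi)$.

Under $P_0$, let $(T,D,Y)$ have its $\mathsf Q$-marginal, and let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$ independent of it. Under $P_l$, $l\ge1$, let $(\xi_l,T,D,Y)\sim\mathsf Q$, with the other coordinates still independent copies of $\xi$. All $P_l$ with $l\ge1$ have the same target value.

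The ratio $\mathsf L_l=dP_l/dP_0$ is a bounded function of $(\xi_l,T,D,Y)$. Under $P_0$ it has conditional mean one given $(T,D,Y)$. Hence $\mathbb E_{P_0}[\mathsf L_l\mathsf L_{l'}]=1$ for $l\ne l'$, and
$$
\chi^2\Big(\frac1J\sum_{l=1}^JP_l^n\,\Big\|\,P_0^n\Big)=\frac{\{1+\mathbb E_{P_0}(\mathsf L_1-1)^2\}^n-1}{J}. \tag{16}
$$
Total variation distance is at most half the square root of (16), so it tends to zero as $J\to\infty$.

Suppose two mixtures at total variation distance $v$ are supported on laws with targets $\theta'$ and $\theta''$, respectively. Integrate $|\tilde\theta-\theta'|+|\tilde\theta-\theta''|\ge|\theta'-\theta''|$ against the minimum of their densities. For any class that contains both supports, this gives
$$
\mathcal R_n\ge(1-v)|\theta'-\theta''|/2. \tag{17}
$$

**Part (a).** Put $a=2+2u_\alpha$, $Z=\int_0^1a\in[2,4]$ and $\rho=u_\alpha/(2a)\le1/4$. Let $T$ have density $a/Z$ and let $\xi$ be a fair sign. Treated outcomes take the values $\pm u_g(T)$, and
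$$
\pi=\frac{1+\rho\xi}{a},\qquad g=\frac{u_g\,\xi}{2(1+\rho\xi)}.
$$
These are valid because $0<\pi<1$ and $|g|\le u_g$. Take $g_1=0$ and $\alpha_1=Da(T)$.

Since $\mathbb E[\pi\mid T]=1/a$ and $\mathbb E[\pi g\mid T]=0$, both candidates are exact under $P_0$, where $\theta_0=0$. Under $P_l$, both errors vanish when $D=0$. When $D=1$, they are at most $u_g(T)$ and $a\rho/(1-\rho)\le u_\alpha(T)$. Under all these laws, $P(D=1,T\in dt)=dt/Z\le dt$. The rearrangement constraints follow, as do $\|Y\|_p\le1$ and $\|\alpha_0\|_q\le16/3$. Finally,
$$
|\theta_0(P_l)|=\int_0^1\frac{u_g\,\rho}{2(1-\rho^2)}\frac aZ\ge\frac1{16}\int_0^1u_gu_\alpha.
$$
Apply (17) and let $J\to\infty$.

**Part (b).** Let $T$ be constant, $Y\in\{0,1\}$, and $P(\xi=1)=\eta\le1/4$. Define two laws $\mathsf Q^\pm$ by $\pi^+(1)=1/6$, $\pi^-(1)=1/2$, and
$$
\pi^\pm(-1)=\frac{1/4-\eta\pi^\pm(1)}{1-\eta},\qquad g^\pm(1)=\frac1{6\pi^\pm(1)},\qquad g^\pm(-1)=0.
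$$
All propensities lie in $[1/6,1/2]$. Both laws have $P(D=1)=1/4$ and $P(Y=1)=\eta/6$, so they generate the same $P_0$. Their targets are $\eta$ and $\eta/3$. Comparing the two mixtures in (17) and letting $J\to\infty$ gives risk at least $\eta/3$.

Take the libraries $\{0\}$ and $\{5D,3D\}$. Under $\mathsf Q^+$, the treated values of $\alpha_0$ are $6$ and $4+O(\eta)$. Under $\mathsf Q^-$, they are $2$ and $4+O(\eta)$. In each case one representer candidate has $L^\infty$ error at most $1+C\eta$. The regression candidate has $L^1$ error $\eta/6$. By (4), $\min_{j,k}H_{jk}\le h:=(1+C\eta)\eta/6$. The risk is thus at least $2h/(1+C\eta)$, which exceeds $ch$ for small $\eta$.

**Part (c).** Let $T$ be constant, $Y\in\{0,1\}$, and $\xi$ a fair sign. Define $\mathsf Q^\pm$ by
$$
\pi^\pm(\xi)=\frac{1\pm b\xi}2,\qquad g^\pm(1)=\frac b{1\pm b},\qquad g^\pm(-1)=0.
$$
Both laws have $P(D=1)=1/2$ and $P(Y=1)=b/4$, so they generate the same $P_0$. Their targets $b/\{2(1\pm b)\}$ differ by at least $b^2$. By (17) with $J\to\infty$, the risk is at least $b^2/2$.

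Take the libraries $\{0\}$ and $\{2D/(1+b),\,2D/(1-b)\}$. The regression error is at most $2b$, and the representer errors are at most $4b/(1-b^2)\le6b$. Under $\mathsf Q^\pm$, the regression candidate is exact when $\xi=-1$, and $2D/(1\pm b)$ is exact when $\xi=1$. The product of their errors is therefore zero.

**Part (d).** Put $\mu=\log M/(16n)\le1/16$, $a=4\mu^{-1/q}$ and $b=\mu^{-1/p}$. Let $T\in\{0,1\}$ with $P(T=1)=a\mu\le4\sqrt\mu\le1$, and let $\xi$ be a fair sign. When $T=0$, take $\pi=1/2$ and $Y=0$. When $T=1$, let treated outcomes take the values $\pm b$, with
$$
\pi=\frac{1+\xi/2}a,\qquad g=\frac{b\xi}{2+\xi}.
$$
Under $P_0$ and every $P_l$, $P(T=1,D=1)=\mu$. Hence $\|Y\|_p=1$ and $\|\alpha_0\|_q\le2+2a\mu^{1/q}=10$. The target is zero under $P_0$ and equals $-ab\mu/3=-4\mu^\gamma/3$ under $P_l$. Let $J=M-1$, and let the libraries consist of the nuisances of $P_0,\dots,P_{M-1}$.

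When $T=0$, $\mathsf L_1=1$. When $T=D=1$, $\mathsf L_1-1=\xi_1(1+Y/b)/2$, whose square is at most one. When $T=1$ and $D=0$, $\mathsf L_1-1=-\xi_1/\{2(a-1)\}$, whose square is at most $1/a$. Thus $\mathbb E_{P_0}(\mathsf L_1-1)^2\le2\mu$, and (16) is at most $(M^{1/8}-1)/(M-1)\le1$. So $v\le1/2$ in (17), and
$$
\mathcal R_n\ge\frac{\mu^\gamma}3\ge\frac1{48}\Big(\frac{\log M}n\Big)^\gamma. \qquad\square
$$
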